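# A DIRECT PROOF OF THE CONVERGENCE RATE OF ACCELERATED UZAWA METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the worst-case $O(1/k^2)$ bound of Tao and Yuan for the Lagrangian residual of accelerated inexact Uzawa methods. We prove it, with the same constant, by one chain of relations with two inequality signs, followed by a summation. The proof uses no dual function, no subgradient and no convexity of the objective. As in the original proof, a saddle point is assumed to exist, the first acceleration parameter equals one, and the accepted step sizes are nonincreasing and bounded away from zero. Examples show that the bound can fail if the condition on the first parameter or the monotonicity of the step sizes is dropped. The same chain gives a corrected bound for these cases.

*2020 Mathematics Subject Classification.* 90C25, 65K05.
*Key words and phrases.* Uzawa method, acceleration, convergence rate, saddle point.

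## 1. Introduction

The model studied in this paper is

$$\min\{f(x)\mid Ax=b\ (\text{or } Ax\le b),\ x\in\mathcal X\},\tag{1.1}$$

where $f:\Re^n\to\Re$, $A\in\Re^{m\times n}$, $b\in\Re^m$ and $\mathcal X\subseteq\Re^n$. Its Lagrangian function is

$$\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b).\tag{1.2}$$

The multiplier set $\Lambda$ is $\Re^m$ for equality constraints and $\Re^m_+$ for inequality constraints. Throughout, we assume that there is a saddle point $(x^*,\lambda^*)\in\mathcal X\times\Lambda$, that is,

$$\mathcal L(x^*,\lambda)\le\mathcal L(x^*,\lambda^*)\le\mathcal L(x,\lambda^*),\qquad\forall x\in\mathcal X,\ \lambda\in\Lambda.\tag{1.3}$$

The Uzawa method [1] alternates a minimization of $\mathcal L$ in $x$ with a projected ascent step in $\lambda$. It can be combined with the acceleration of Nesterov [11] and its extensions [3, 14]; see, e.g., [4, 9, 15]. Tao and Yuan [13] did so for strongly convex $f$ and closed convex $\mathcal X$, with a step size criterion that needs neither function values nor the modulus of strong convexity. Their main result, [13, Theorem 4.1], is

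$$0\le\mathcal L(x^*,\lambda^*)-\mathcal L(\tilde x^k,\tilde\lambda^k)\le\frac{\theta_k^2\|\lambda^0-\lambda^*\|^2}{2\beta_{\min}}.\tag{1.4}$$

Here $(\tilde x^k,\tilde\lambda^k)$ is the $k$-th iterate, $\theta_k$ is the acceleration parameter, which is $O(1/k)$ for the usual choices, and $\beta_{\min}>0$ is a lower bound of the step sizes $\beta_k$. Their proof uses two conditions that the statement does not list: $\theta_1=1$, and $\{\beta_k\}$ is nonincreasing (see the proofs of Theorem 4.1 and Lemma 4.3 in [13]). We state both explicitly.

Accelerated gradient methods have several concise analyses. The shortest we know are the substitution of a convex combination into the proximal gradient inequality ([6]; see also [2, Appendix A]) and the interpretation of an accelerated step as a gradient step on a rescaled function (reported in [7, Section 4.5]). Other approaches to simple proofs appear in [5, 8, 10]. All of these start from a convex function and its gradient inequalities. To obtain (1.4) from them, one must first supply such inequalities for the dual function of (1.1).

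Our purpose is to show that this intermediate layer can be removed. We compare each of three minimizers of the Lagrangian with a point that the algorithm has already computed. When the comparisons are added, two terms remain: the one controlled by the projection, and the one tested by the step size criterion. This proves (1.4) without an intermediate estimate and without a separate analysis of the first iteration.

The simplification lies in this shortcut, and we do not claim a new mechanism of acceleration. The quantity that telescopes is the classical one of [3, 11, 14], and the comparison point $\mu$ below is the one used in [6, 14]. Working with Lagrangian values follows [13].

Section 2 recalls the one standard fact that we need. Section 3 contains the proof and compares it with earlier ones. Section 4 applies it to a second accelerated scheme. Section 5 examines the conditions on $\theta_1$ and $\{\beta_k\}$, and Section 6 concludes.

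## 2. Preliminaries

Let $P_\Lambda$ denote the Euclidean projection onto $\Lambda$. If $p=P_\Lambda[y+\beta g]$, then

$$\beta(\mu-p)^\top g\le(\mu-p)^\top(p-y),\qquad\forall\mu\in\Lambda.\tag{2.1}$$

Indeed, the function $s\mapsto\|p+s(\mu-p)-y-\beta g\|^2$ attains its minimum over $[0,1]$ at $s=0$, so its derivative there is nonnegative.

## 3. A direct proof of the worst-case $O(1/k^2)$ convergence rate

### 3.1. The algorithmic framework and its analysis

Let $\theta_k\in(0,1]$ satisfy

$$\frac{1-\theta_k}{\theta_k^2}\le\frac1{\theta_{k-1}^2},\qquad\forall k\ge2.\tag{3.1}$$

The following scheme is Algorithm 2 of [13]. The symbols $v^0$ and $\tilde x^0$ are added only for notation.

> **Algorithm 1: The accelerated inexact Uzawa framework**
>
> **Step 0.** Choose $\lambda^0\in\Lambda$ and $x^0\in\arg\min_{x\in\mathcal X}\mathcal L(x,\lambda^0)$. Put $\tilde\lambda^0=v^0=\lambda^0$ and $\tilde x^0=x^0$.
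>
> **Step $k$.** Determine $\beta_k>0$, $\tilde\lambda^k$ and $\tilde x^k$ with
> $$\tilde\lambda^k=P_\Lambda[\lambda^{k-1}+\beta_k(Ax^{k-1}-b)],\tag{3.2a}$$
> $$\tilde x^k\in\arg\min_{x\in\mathcal X}\mathcal L(x,\tilde\lambda^k),\tag{3.2b}$$
> $$\beta_k\,|(\tilde\lambda^k-\lambda^{k-1})^\top A(x^{k-1}-\tilde x^k)|\le\tfrac12\|\tilde\lambda^k-\lambda^{k-1}\|^2.\tag{3.2c}$$
> Define $v^k$ and then $\lambda^k$ by
> $$\tilde\lambda^k=(1-\theta_k)\tilde\lambda^{k-1}+\theta_kv^k,\tag{3.3}$$
> $$\lambda^k=(1-\theta_{k+1})\tilde\lambda^k+\theta_{k+1}v^k,\tag{3.4}$$
> and take $x^k\in\arg\min_{x\in\mathcal X}\mathcal L(x,\lambda^k)$.

Note that (3.4) also holds for $k=0$. We denote the Lagrangian residual by

$$\xi_k:=\mathcal L(x^*,\lambda^*)-\mathcal L(\tilde x^k,\tilde\lambda^k).$$

**Theorem 3.1.** *Let $f$ and $\mathcal X$ be arbitrary, and let $(x^*,\lambda^*)$ be a saddle point. Consider any sequence generated by Algorithm 1 with $\theta_1=1$ and $\beta_1\ge\beta_2\ge\cdots$. Then*

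$$0\le\xi_k\le\frac{\theta_k^2\|\lambda^0-\lambda^*\|^2}{2\beta_k},\qquad\forall k\ge1.\tag{3.5}$$

*In particular, (1.4) holds if $\beta_k\ge\beta_{\min}>0$ for all $k$.*

*Proof.* For $k\ge0$ we have $\mathcal L(\tilde x^k,\tilde\lambda^k)\le\mathcal L(x^*,\tilde\lambda^k)\le\mathcal L(x^*,\lambda^*)$, so $\xi_k\ge0$.

Fix $k\ge1$. Write $(x,\lambda)=(x^{k-1},\lambda^{k-1})$ and $(\tilde x,\tilde\lambda,\theta,\beta)=(\tilde x^k,\tilde\lambda^k,\theta_k,\beta_k)$, and let $\mu:=(1-\theta)\tilde\lambda^{k-1}+\theta\lambda^*\in\Lambda$. By (3.4) and (3.3),

$$\mu-\lambda=\theta(\lambda^*-v^{k-1}),\qquad\mu-\tilde\lambda=\theta(\lambda^*-v^k).\tag{3.6}$$

Since $\tilde x^{k-1}$, $x^*$ and $x$ are minimizers,

$$\mathcal L(\tilde x^{k-1},\tilde\lambda^{k-1})\le\mathcal L(x,\tilde\lambda^{k-1}),\qquad\mathcal L(x^*,\lambda^*)\le\mathcal L(x,\lambda^*),\qquad\mathcal L(x,\lambda)\le\mathcal L(\tilde x,\lambda).$$

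Adding these with the weights $1-\theta$, $\theta$ and $1$, and using that $\mathcal L(x,\cdot)$ is affine, gives the first line of

$$\begin{aligned}
\xi_k-(1-\theta)\xi_{k-1}
&\le[\mathcal L(x,\mu)-\mathcal L(x,\lambda)]-[\mathcal L(\tilde x,\tilde\lambda)-\mathcal L(\tilde x,\lambda)]\\
&=(\mu-\tilde\lambda)^\top(Ax-b)+(\tilde\lambda-\lambda)^\top A(x-\tilde x)&&\text{by (1.2)}\\
&\le\frac1\beta(\mu-\tilde\lambda)^\top(\tilde\lambda-\lambda)+\frac1{2\beta}\|\tilde\lambda-\lambda\|^2&&\text{by (2.1), (3.2c)}\\
&=\frac1{2\beta}\big(\|\mu-\lambda\|^2-\|\mu-\tilde\lambda\|^2\big)\\
&=\frac{\theta^2}{2\beta}\big(\|v^{k-1}-\lambda^*\|^2-\|v^k-\lambda^*\|^2\big)&&\text{by (3.6).}
\end{aligned}\tag{3.7}$$

Let $w_k:=2\beta_k/\theta_k^2$ and $w_0:=0$. The assumptions and (3.1) give $(1-\theta_k)w_k\le w_{k-1}$ for all $k\ge1$. Multiplying (3.7) by $w_k$ therefore yields

$$w_k\xi_k-w_{k-1}\xi_{k-1}\le\|v^{k-1}-\lambda^*\|^2-\|v^k-\lambda^*\|^2.$$

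Summation gives $w_k\xi_k\le\|v^0-\lambda^*\|^2$, which is (3.5). □

**Remark 3.1.** Strong convexity is needed only to guarantee that the algorithm can be run with step sizes bounded away from zero. Suppose that $f$ is strongly convex with modulus $\sigma$, that $\mathcal X$ is closed and convex, and that $A\ne0$. Then all the minimizers exist. In the notation of the proof, both $\mathcal L(\tilde x,\lambda)-\mathcal L(x,\lambda)$ and $\mathcal L(x,\tilde\lambda)-\mathcal L(\tilde x,\tilde\lambda)$ are at least $\frac\sigma2\|x-\tilde x\|^2$. Adding these two inequalities gives

$$\sigma\|x-\tilde x\|^2\le(\tilde\lambda-\lambda)^\top A(x-\tilde x)\le\|A\|\,\|\tilde\lambda-\lambda\|\,\|x-\tilde x\|.$$

Hence (3.2c) holds whenever $\beta_k\le\sigma/(2\|A\|^2)$, as noted in [13, Remark 3.2]. Given $\beta_0>0$, one may start Step $k$ from $\beta_{k-1}$ and halve it until (3.2c) holds. The resulting step sizes are nonincreasing and satisfy $\beta_k\ge\min\{\beta_0,\sigma/(4\|A\|^2)\}$.

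### 3.2. Two choices of $\theta_k$

The explicit rates in [13, Theorems 4.2 and 4.3] follow at once.

**Corollary 3.1.** *Let Algorithm 1 be run with nonincreasing step sizes $\beta_k\ge\beta_{\min}>0$.*

1) *If $\theta_k=1/t_k$, where $t_1=1$ and $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$, then*
$$\xi_k\le\frac{2\|\lambda^0-\lambda^*\|^2}{\beta_{\min}(k+1)^2}.$$

2) *If $\theta_k=M/(k+M-1)$ with $M\ge2$, then*
$$\xi_k\le\frac{M^2\|\lambda^0-\lambda^*\|^2}{2\beta_{\min}(k+M-1)^2}.$$

*Proof.* In both cases $\theta_1=1$. In the first, $t_k^2-t_k=t_{k-1}^2$ gives (3.1), and $t_{k+1}\ge t_k+\frac12$ gives $\theta_k\le2/(k+1)$. In the second, (3.1) follows from

$$(k+M-2)^2-(k-1)(k+M-1)=(k-1)(M-2)+(M-1)^2\ge0.$$

Now apply Theorem 3.1. □

The first recursion is printed in [13] with $t_0=1$. We start it at $t_1=1$, because the proof there requires $\theta_1=1$. For the printed indexing, Theorem 5.1 below gives the rate $O(1/k^2)$ with a different constant.

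### 3.3. Comparison with existing proofs

The proof in [13] introduces subgradients of $f$ and the optimality conditions of the $x$-subproblems. It derives two estimates of Lagrangian differences and combines them into a one-step inequality (Lemmas 3.1 and 4.1 there). It then applies this inequality at two points (Lemma 4.2), rescales the result (Lemma 4.3), treats $k=1$ separately, and invokes a lemma on sequences (Lemma 2.2).

A proof of (1.4) based on [2, 6] or [7] needs the following stages before the summation.

1) Introduce $G(\lambda)=\min_{x\in\mathcal X}\mathcal L(x,\lambda)$. Verify that it is concave and that the constraint residual is its gradient, or at least a supergradient.
2) Convert (3.2c) into a quadratic lower bound for $G(\tilde\lambda^k)$.
3) Prove the three-point inequality for a projected gradient step from this bound.
4) Apply that inequality at $\mu$, or to a rescaled function, and use the concavity of $G$.

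The chain (3.7) replaces all four stages. It relies only on (2.1) and on the definitions of a minimizer and of $\mathcal L$. It uses the projection and the step size criterion once each, in the form in which the algorithm provides them. This is also why Theorem 3.1 requires nothing of $f$ and $\mathcal X$ beyond the existence of the iterates and of a saddle point.

## 4. A second accelerated framework

Algorithm 3 of [13] applies the projection to $v^k$. In our notation, it is Algorithm 1 with (3.2a) replaced by

$$v^k=P_\Lambda\Big[v^{k-1}+\frac{\beta_k}{\theta_k}(Ax^{k-1}-b)\Big],\tag{4.1}$$

and with (3.3) read as the definition of $\tilde\lambda^k$. Our $(v^k,\tilde\lambda^k)$ is denoted by $(\tilde\lambda^k,z^k)$ there. Its analysis is omitted in [13].

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, the bound (3.5) also holds for this scheme.*

*Proof.* The proof of Theorem 3.1 used (3.2a) only to obtain $\tilde\lambda^k\in\Lambda$ and

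$$\beta(\mu-\tilde\lambda)^\top(Ax-b)\le(\mu-\tilde\lambda)^\top(\tilde\lambda-\lambda).\tag{4.2}$$

The inclusion now follows from (3.3) by induction. Applying (2.1) to (4.1) at the point $\lambda^*$ gives

$$\frac\beta\theta(\lambda^*-v^k)^\top(Ax-b)\le(\lambda^*-v^k)^\top(v^k-v^{k-1}).$$

By (3.6), multiplying this by $\theta^2$ gives (4.2). □

## 5. The conditions on $\theta_1$ and the step sizes

We first show that neither condition in Theorem 3.1 can simply be deleted, even for a strongly convex problem.

**Example 5.1.** Let $n=m=1$, $f(x)=x^2/2$ and $\mathcal X=[-\varepsilon,\infty)$ with $\varepsilon>0$. Take the constraint $x=0$ and the initial point $\lambda^0=1$. The saddle point is $(0,0)$, and $\mathcal L(\cdot,\lambda)$ is minimized at $\max\{-\lambda,-\varepsilon\}$. This map is $1$-Lipschitz, so the step size $1/2$ always satisfies (3.2c).

1) Let $\varepsilon=1/2$, $\beta_k\equiv1/2$ and $\theta_k\equiv\theta<1/2$. Then (3.1) holds, $\tilde\lambda^1=3/4$ and $\xi_1=1/4$. The right-hand side of (1.4) is $\theta^2<1/4$.

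2) Let $\theta_k=2/(k+1)$, so that $\theta_1=1$ and
$$\lambda^k=\tilde\lambda^k+\frac{k-1}{k+2}(\tilde\lambda^k-\tilde\lambda^{k-1}).$$
Fix $K\ge7$, take $\beta_k=1/2$ for $k\ne K$, and let $\varepsilon\to0$. By induction, for $k<K$ both $\tilde\lambda^k$ and $\lambda^k$ equal $1+O(\varepsilon)$, and $x^k=-\varepsilon$.

   Choose $\beta_K=(\lambda^{K-1}-\varepsilon)/\varepsilon$, which exceeds $1/2$ for small $\varepsilon$. Then $\tilde\lambda^K=\varepsilon$ and $\tilde x^K=x^{K-1}$, so (3.2c) holds. It follows that $\lambda^K\to-\frac{K-1}{K+2}$. For small $\varepsilon$ we therefore have $\tilde\lambda^{K+1}=\lambda^K/2$ and
$$\xi_{K+1}=\tfrac12(\tilde\lambda^{K+1})^2\longrightarrow\frac{(K-1)^2}{8(K+2)^2}.$$
With $\beta_{\min}=1/2$, the right-hand side of (1.4) is $4/(K+2)^2$. The ratio of the two tends to $(K-1)^2/32>1$. As $K$ is arbitrary, no absolute constant factor would restore (1.4).

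The derivation of (3.7) uses neither condition, so it yields a bound for every run of the algorithm.

**Theorem 5.1.** *Let $(x^*,\lambda^*)$ be a saddle point. Every sequence generated by Algorithm 1, with any $\theta_1\in(0,1]$ and any accepted step sizes, satisfies*

$$0\le\xi_k\le\theta_k^2\left(\frac{1-\theta_1}{\theta_1^2}\,\xi_0+\frac{\|\lambda^0-\lambda^*\|^2}{2\beta_1}\right)\prod_{j=2}^k\max\Big\{1,\frac{\beta_{j-1}}{\beta_j}\Big\},\qquad\forall k\ge1.\tag{5.1}$$

*Proof.* Let $V_k:=\xi_k/\theta_k^2+\|v^k-\lambda^*\|^2/(2\beta_k)$. Dividing (3.7) by $\theta_k^2$ gives

$$V_k\le\frac{1-\theta_k}{\theta_k^2}\,\xi_{k-1}+\frac{\|v^{k-1}-\lambda^*\|^2}{2\beta_k}.$$

For $k=1$, the right-hand side is the expression in parentheses in (5.1). For $k\ge2$, it is at most $\max\{1,\beta_{k-1}/\beta_k\}\,V_{k-1}$, by (3.1) and $\xi_{k-1}\ge0$. Since $\xi_k\le\theta_k^2V_k$, the result follows by induction. □

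In particular, the order $O(\theta_k^2)$ persists if the step sizes are bounded away from zero and increase only finitely often. Increases can also be compensated by adapting $\theta_k$ to them, as in [12].

## 6. Conclusions

We proved the $O(1/k^2)$ bound of Tao and Yuan, under the conditions used in their proof, directly from the definition of the iterates. Three comparisons of Lagrangian values, the projection inequality and the step size criterion give the recursion (3.7), and its sum gives the rate. The same recursion covers their second accelerated scheme. It also gives a valid bound when $\theta_1\ne1$ or the step sizes are not monotone, where (1.4) can fail.
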